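# Bayesian tolerance regions beyond the Bernstein–von Mises theorem, with an application to large linear mixed models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bayesian $(\delta,\alpha)$-tolerance bands around the posterior mean in normal linear models of arbitrary dimension. The coefficients may have any log-concave prior, and the error variance has an independent prior. We prove that the frequentist confidence of the band tends to $1-\alpha$ if the posterior contracts, with a mild tail bound, at rate $o((\log n)^{-3/2})$ for Gaussian covariates with known covariance, or at $L_4$-rate $o(n^{-1/8})$ for a fixed design. The band can be asymptotically exact while the usual credible sets for the coefficients and the variance have coverage tending to zero. We show by examples that the rate $n^{-1/8}$ is sharp and that neither log-concavity nor prior independence can be dropped. We apply the result to linear mixed models with many random effects.

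## 1 Introduction

A *tolerance region* should contain a fraction $1-\delta$ of future observations, with confidence $1-\alpha$. Following Aitchison [1], the confidence may be understood as a posterior probability. The region is then easy to compute from posterior draws, but its user needs to know whether it keeps its promise under repeated sampling.

Chen and van der Vaart [7] showed that it does so in large samples, provided the posterior satisfies the Bernstein–von Mises theorem and the region satisfies a stability condition. Matching priors for tolerance limits are studied in [16], and a frequentist higher-order method for mixed models in [18]. These results concern parameters of fixed dimension.

With many parameters the outlook seems poor. Credible balls can have coverage tending to zero [8, 10], and positive results use undersmoothing or structural conditions on the truth [12, 20]. Even for the error variance, the Bernstein–von Mises theorem of [11] asks for contraction faster than $n^{-1/4}$. The content of a tolerance band depends on both the error variance and the estimation error, and it must be assessed to within $o(n^{-1/2})$ for the confidence to be right.

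In this paper we show that the posterior's mistakes about these two quantities cancel. Their sum, the prediction error of the posterior mean, satisfies a Bernstein–von Mises theorem even when both terms are far off. This holds for every log-concave prior that is independent of the error variance, so for Gaussian, Laplace and convex-constrained priors alike. The only link required between prior and truth is posterior contraction, with a tail bound. For Gaussian covariates with known covariance a logarithmic rate suffices, and for a general fixed design the sharp $L_4$-rate is $n^{-1/8}$. Under these conditions the Bayesian tolerance band of constant width around the posterior mean has asymptotically exact frequentist confidence.

Frequentist validity can also be enforced, by holding out data [21] or by calibrating a Bayesian procedure [17]. Here the ordinary posterior is used without either device.

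Several ingredients have antecedents. The cancellation is a posterior counterpart of Stein's risk estimate [19] and of generalized cross-validation [9], whose accuracy for nonlinear estimators is studied in [3, 4]. That a Bayesian variance estimate corrects for effective degrees of freedom goes back at least to [14], and that posterior variance links training and prediction error to [22]. Gaussian integration by parts with several posterior draws is a standard tool in spin glass theory. In [2] it yields the limiting squared error of a mismatched posterior mean under a Gaussian prior. The harm that conjugate priors do to variance estimation is discussed in [15]. To our knowledge, the frequentist calibration of posterior quantiles of the prediction error at rates slower than $n^{-1/4}$ is new.

## 2 Definitions and setup

The data $X=(Y,U)$ follow the model
$$Y=U\beta+\sigma e,\qquad e\sim N(0,I_n),$$
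where $U$ is an $n\times p$ matrix. The dimension $p$ and the true coefficient vector $\beta_0$ may depend on $n$ in any way. The true variance $\sigma_0^2$ is fixed, and $\theta=(\beta,\sigma^2)$.

The future observation is $Z=(u,u^T\beta+\sigma e')$, with $u\sim G$ and $e'\sim N(0,1)$ independent of each other and of the data. Its law is $Q_\theta$. We consider two designs.

- *Fixed design.* The matrix $U$ is arbitrary and nonrandom, and $G$ is the empirical distribution of its rows. Nonparametric regression is the case $U=I_n$.
- *Gaussian design.* The rows of $U$ are independent of $e$ and i.i.d. from $G=N(0,\Sigma)$, for a known nonsingular $\Sigma$.

Set $\|b\|_q^q=\int|u^Tb|^q\,dG(u)$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the case $q=2$, and $|\cdot|$ and $a\cdot b$ for the Euclidean norm and inner product. The upper $\alpha$-quantile of $N(0,1)$ is $\xi_\alpha$.

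### 2.1 The tolerance band

Let $\hat\beta$ be the posterior mean and $\mathcal R_B=\{(u,z):|z-u^T\hat\beta|\le B\}$. Let $B(\theta)$ solve $Q_\theta(\mathcal R_B)=1-\delta$, and let $B_n$ be the $(1-\alpha)$-quantile of the posterior distribution of $B(\theta)$. Then $\mathcal R(X)=\mathcal R_{B_n}$ is the narrowest of these bands with
$$\Pi\bigl(\theta:Q_\theta(\mathcal R(X))\ge1-\delta\mid X\bigr)\ge1-\alpha .$$
This is Algorithm 2 of [7], with the content averaged over the future covariate. The *frequentist confidence* of the band is $P_{\theta_0}\bigl(Q_{\theta_0}(\mathcal R(X))\ge1-\delta\bigr)$. The numbers $\alpha,\delta\in(0,1)$ are fixed.

The mean squared error of predicting with $\hat\beta$, when the parameter is $\theta$, is
$$T(\theta)=\sigma^2+\|\beta-\hat\beta\|^2 .$$

### 2.2 Conditions on prior and posterior

Fix a compact interval $S\subset(0,\infty)$ with $\sigma_0^2$ in its interior.

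**(P)** Under the prior, $\beta$ and $\sigma^2$ are independent. The law of $\beta$ is a log-concave probability measure, which may depend on $n$. The variance $\sigma^2$ has a fixed density $w$ that is continuous and positive on $S$.

**(C)** For $\Theta_n=\{\theta:\|\beta-\beta_0\|_4\le\varepsilon_n,\ \sigma^2\in S\}$,
$$\int_{\Theta_n^c}\bigl(1+\|\beta-\beta_0\|_4\bigr)\,d\Pi(\theta\mid X)=o_P(n^{-1/2}).$$

Condition (C) is contraction at rate $\varepsilon_n$, with a bound on the mass that escapes. In the Gaussian design $\|\cdot\|_4=3^{1/4}\|\cdot\|$, so it is a condition in the usual prediction norm. We verify it for Gaussian priors in Section 4.

## 3 Frequentist justification of the Bayesian band

We first give an informal argument for the fixed design, with $\sigma_0=1$. Let RSS be the residual sum of squares of $\hat\beta$, and $V$ the trace of the posterior covariance of $U\beta$. A posterior draw has $n\sigma^2\approx|Y-U\beta|^2\approx\mathrm{RSS}+V$, so that
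$$nT(\theta)\approx \mathrm{RSS}+2V .$$
For given $\sigma^2$ the map $Y\mapsto U\hat\beta$ has divergence $V/\sigma^2$. Stein's identity therefore suggests
$$nT(\theta_0)\approx\mathrm{RSS}+2V/\sigma^2 .$$
The difference $2V(1-1/\sigma^2)$ is a product of two errors, of total order $n\varepsilon_n^4$. It is negligible relative to $\sqrt n$ if $\varepsilon_n=o(n^{-1/8})$. In the Gaussian design even this term disappears, because it is offset by the difference between predicting at old and at new covariates.

**Theorem 3.1.** *Assume (P) and (C), with*
$$\varepsilon_n=o(n^{-1/8})\ \text{ in the fixed design},\qquad \varepsilon_n=o\bigl((\log n)^{-3/2}\bigr)\ \text{ in the Gaussian design}.\tag{3.1}$$
*Let $\Delta_n=\sigma_0^2(|e|^2-n)/\sqrt n$, so that $\Delta_n\rightsquigarrow N(0,2\sigma_0^4)$. Then*
$$\sup_t\Bigl|\Pi\bigl(\sqrt n\,(T(\theta)-T(\theta_0))\le t\mid X\bigr)-\Phi\Bigl(\frac{t-\Delta_n}{\sqrt2\,\sigma_0^2}\Bigr)\Bigr|\xrightarrow{P}0,\tag{3.2}$$
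*and the frequentist confidence of $\mathcal R(X)$ tends to $1-\alpha$.*

Since $\beta_0$ may vary with $n$, the conclusion is uniform over every class of coefficient vectors on which (C) holds uniformly. The main work is in the following lemma, which is proved in Sections 3.1–3.4.

**Lemma 3.1.** *Under the conditions of the theorem, let $\theta$ be a posterior draw and $\zeta=|Y-U\beta|^2/\sigma^2-n$. The law of $\zeta/\sqrt n$ given $X$ tends weakly to $N(0,2)$, in probability. Under the joint law of $(X,\theta)$,*
$$\sqrt n\,\bigl(T(\theta)-T(\theta_0)\bigr)=\Delta_n-\sigma_0^2\,\zeta/\sqrt n+o_P(1).$$

*Proof of Theorem 3.1.* The lemma gives (3.2). Next,
$$Q_\theta(\mathcal R_B)=\int F\bigl(u^T(\beta-\hat\beta)\bigr)\,dG(u),\qquad F(x)=\Phi\Bigl(\frac{B+x}\sigma\Bigr)+\Phi\Bigl(\frac{B-x}\sigma\Bigr)-1 .$$
If $u^T(\beta-\hat\beta)$ is centred normal, the integral equals $2\Phi(B/\sqrt{T(\theta)})-1$. Hence $B(\theta)^2=\xi_{\delta/2}^2T(\theta)$ in the Gaussian design.

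The function $F$ is even, and its fourth derivative is bounded uniformly in $B$ and $\sigma^2\in S$. By Taylor's theorem, replacing $u^T(\beta-\hat\beta)$ by a centred normal variable with the same second moment changes the integral by $O(\|\beta-\hat\beta\|_4^4)$. Thus in the fixed design, as $\|\beta-\hat\beta\|_4\to0$,
$$B(\theta)^2=\xi_{\delta/2}^2\,T(\theta)+O(\|\beta-\hat\beta\|_4^4).\tag{3.3}$$
By (C) and (3.1) the remainder is $o_P(n^{-1/2})$, both at $\theta_0$ and at a posterior draw. Taking quantiles in (3.2) gives, in both designs,
$$\sqrt n\,\bigl(B_n^2-B(\theta_0)^2\bigr)=\xi_{\delta/2}^2\bigl(\Delta_n+\sqrt2\,\sigma_0^2\xi_\alpha\bigr)+o_P(1).$$
The true content is at least $1-\delta$ exactly when the left side is nonnegative. The probability of this event tends to $1-\alpha$. ∎

### 3.1 Preliminaries

By linear transformations we may take $\sigma_0=1$ and $\Sigma=I$. Condition (C) persists if $\varepsilon_n$ is increased, so we may assume $\varepsilon=\varepsilon_n\ge n^{-1/4}$. Put
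$$L=\log n,\qquad r=\varepsilon\sqrt{nL},\qquad s=\sigma^2,\qquad g=\beta_0-\beta,\qquad \rho=Y-U\beta=e+Ug .$$
Then $L\le r$ for large $n$, and $rL=o(\sqrt n)$ in both designs. With $\hat g=\beta_0-\hat\beta$,
$$T(\theta)-T(\theta_0)=s-1+\|g\|^2-2\langle g,\hat g\rangle.\tag{3.4}$$

By (C), conditioning on $\Theta_n$ changes the posterior by $o_P(1)$ in total variation and its mean by $o_P(n^{-1/2})$. In view of (3.4), we may condition the prior on $\Theta_n$. Thus $s\in S$, and $g$ has an independent log-concave prior $\pi$ carried by $\{\|g\|_4\le\varepsilon\}$.

The posterior of $g$ given $s$ is $d\mu_s=m_s^{-1}\exp(-|\rho|^2/2s)\,d\pi$. Write $\mu_sf$ for the integral of $f$, and define
$$\bar g=\bar g_s=\mu_sg,\qquad\bar\rho=e+U\bar g,\qquad D=\rho-\bar\rho=U(g-\bar g),\qquad V=\mu_s|D|^2 .$$

**A good event.** Let $\Omega$ be the event that $\bigl||e|^2-n\bigr|\le n^{3/4}$ and $\pi\exp(|Ug|^2/4\varepsilon^2)\le\exp(n)$. The second inequality always holds in the fixed design. In the Gaussian design its left side has expectation at most $2^{n/2}$. Hence $P(\Omega^c)=O(n^{-k})$ for every $k$.

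On $\Omega$, Jensen's inequality gives $\pi|Ug|^2\le4n\varepsilon^2$ and $m_s\ge\exp(-Cn)$. Consequently, for all $s\in S$ and $t>0$,
$$\mu_s(|Ug|^2>tn\varepsilon^2)\le\exp\bigl((C-t/4)n\bigr).$$
In particular all $\mu_s$-moments of $|Ug|/(\varepsilon\sqrt n)$ and $|\rho|/\sqrt n$ are bounded on $\Omega$, and $V\le Cn\varepsilon^2$ there.

The posterior density of $s$ is proportional to $w(s)s^{-n/2}m_s$. On $\Omega$ the logarithmic derivative of $s^{-n/2}m_s$ is $(\mu_s|\rho|^2-ns)/(2s^2)=O(n)$. So on $\Omega$ this density is at most $Cn$.

**Notation for bounds.** Write $W=O_*(a_n)$ if for every $k$ there is a $C$ with $P(|W|>Ca_n)\le Cn^{-k}$. The constant may not depend on $\pi$ or $s$, and $a_n$ will always exceed some negative power of $n$. We use three rules.

(a) A bound that holds for each fixed $s$, with draws from $\mu_s$, remains true if $s$ is drawn from its posterior. This follows from the density bound above.

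(b) Let $\mathcal F\supset\sigma(X)$. If $W=O_*(a_n)$ and $E(W^2\mid\mathcal F)$ is polynomially bounded on $\Omega$, then $E(|W|\mid\mathcal F)=O_*(a_n)$. This follows from Markov's inequality applied to $P(|W|>Ca_n\mid\mathcal F)$, and the Cauchy–Schwarz inequality.

(c) If $W(t)=O_*(a_n)$ for $t\in S$ and $\sup_t|W(t)|$ is polynomially bounded on $\Omega$, then
$$\sup_{s,s'\in S}\ \Bigl|\int_s^{s'}W(t)\,dt\Bigr|\Big/\bigl(|s-s'|+n^{-1}\bigr)=O_*(a_n).$$
Indeed, the set $\{t:|W(t)|>Ca_n\}$ has expected Lebesgue measure $O(n^{-k})$.

**Concentration.** Under $\mu_s$, the vector $\rho$ has density proportional to $\exp(-|x|^2/2s)$ relative to a log-concave measure. By Caffarelli's theorem [6], applied on the affine hull of the support, such a law is the image of a standard normal law under a $\sqrt s$-Lipschitz map. So its covariance is at most $sI$, and 1-Lipschitz functions of $\rho$ are sub-Gaussian about their means with variance factor $s$.

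Apply this to linear functions and to $|D|$. For $g\sim\mu_s$, and any vector $v$ that is independent of $g$ given $X$, we obtain
$$v\cdot D=|v|\,O_*(\sqrt L),\qquad|D|^2=V+O_*(r),\qquad D\cdot Ug=V+O_*(r).\tag{3.5}$$

**The variable $\zeta$.** For a posterior draw, $|\rho|^2/n=1+O_*(\varepsilon)$. Given $(X,g)$, the variable $x=|\rho|^2/s$ has the $\chi^2_{n-2}$-density reweighted by $w(|\rho|^2/x)1\{|\rho|^2/x\in S\}$. This weight is bounded. If $|\rho|^2/n\to1$, it tends to $w(1)$ uniformly on $|x-n|\le n^{3/4}$. This proves the first assertion of Lemma 3.1, and also
$$\zeta=O_*(\sqrt{nL}),\qquad ns=|\rho|^2-s\zeta .\tag{3.6}$$

### 3.2 Perturbing the noise

The next two lemmas are obtained by conditioning on posterior draws and changing variables in the conditional law of the data.

**Lemma 3.2.** *In both designs, for $s\in S$ and $g\sim\mu_s$, we have $e\cdot Ug=-V/s+O_*(r)$. Consequently*
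$$|\rho|^2=|e|^2+(1-2/s)V+|U\bar g|^2+O_*(r).\tag{3.7}$$

*Proof.* Given $(U,g)$, the vector $e$ has density proportional to $\exp(-\Psi)$, where
$$\Psi(e)=\tfrac12|e|^2+\tfrac1{2s}|e+Ug|^2+\log m_s(e).$$
Differentiation gives $\nabla\Psi=e+D/s$ and $\nabla^2\Psi=I+\operatorname{cov}_{\mu_s}(\rho)/s^2\le(1+1/s)I$. For every vector $v$ determined by $(U,g)$, translation invariance of Lebesgue measure gives
$$1=E\exp\bigl(\Psi(e)-\Psi(e+v)\bigr)\ge E\exp\bigl(-v\cdot\nabla\Psi(e)-\tfrac12(1+1/s)|v|^2\bigr).$$
Take $v=\pm\sqrt L\,Ug/|Ug|$, with $v=0$ if $Ug=0$. Markov's inequality gives
$$(e+D/s)\cdot Ug=O_*(r).\tag{3.8}$$
Both assertions now follow from (3.5). ∎

By (3.6) and (3.7), a posterior draw satisfies
$$s-1=O_*\bigl(\varepsilon^2+\sqrt{L/n}\bigr).\tag{3.9}$$

### 3.3 Perturbing the design

The bounds (3.5) control $Ug$. In the Gaussian design we also need to control $g$, although $U$ may have a large null space.

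**Lemma 3.3.** *(i) In both designs, for $s,s'\in S$ and $g\sim\mu_s$, the function $g'\mapsto\langle g,g'\rangle$ has variance $O_*(r^2/n^2)$ under $\mu_{s'}$.*

*(ii) In the Gaussian design, a posterior draw $(g,s)$ satisfies*
$$\bar\rho\cdot Ug+\frac{|\bar\rho|^2}s\bigl(|g|^2-2g\cdot\bar g\bigr)=O_*(rL).$$

*Proof.* In the fixed design the variance in (i) is at most $s'|Ug|^2/n^2$, which suffices. Now consider the Gaussian design.

*A change of variables.* Let $g_1,\dots,g_\ell$ be independent given $X$, with laws $\mu_{s_1},\dots,\mu_{s_\ell}$. Let $\rho_j,\bar\rho_j,D_j$ be the corresponding quantities. We use one of the two choices
$$\ell=3,\quad a=\rho_1-\rho_3,\quad d=g_1-g_3;\qquad\text{or}\qquad\ell=2,\quad a=\rho_1,\quad d=g_1 .$$
Given $(e,g_1,\dots,g_\ell)$, the matrix $U$ has density
$$q(U)\propto\exp\bigl(-\tfrac12\operatorname{tr}U^TU\bigr)\prod_j\frac{\exp(-|e+Ug_j|^2/2s_j)}{m_{s_j}(U)} .$$
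For $|t|\le1$, consider the affine map $U\mapsto U_t=U+t\,a\,g_2^T$. Its linear part is right multiplication by $I+t\,d\,g_2^T$. For large $n$ it is therefore invertible, with Jacobian $(1+t\,g_2\cdot d)^n$, and
$$E\bigl[(1+t\,g_2\cdot d)^n\,q(U_t)/q(U)\bigr]=1 .$$
Define
$$f_j(g)=\frac{(g_2\cdot g)\,\bigl(a\cdot(e+Ug)\bigr)}{s_j},\qquad\bar f_j=\mu_{s_j}f_j,\qquad W=n\,g_2\cdot d-a\cdot Ug_2-\sum_j\bigl(f_j(g_j)-\bar f_j\bigr).$$
Passing from $U$ to $U_t$ increases $|e+Ug|^2/2s_j$ by $tf_j(g)+t^2(g_2\cdot g)^2|a|^2/2s_j$. In particular $m_{s_j}(U_t)/m_{s_j}(U)\le\mu_{s_j}\exp(-tf_j)$. Collecting terms, and using $|g|\le\varepsilon$, we obtain for every nonrandom $|t|\le1$
$$E\exp\Bigl(tW-Ct^2\varepsilon^2(n+|a|^2)-\sum_j\log\mu_{s_j}\exp\bigl(-t(f_j-\bar f_j)\bigr)\Bigr)\le1.\tag{3.10}$$
In both choices $|a|=O_*(\sqrt n)$.

*Proof of (i).* Take the first choice, with $s_1=s_3=s'$ and $s_2=s$. Then $a=D_1-D_3$, so $a\cdot\bar\rho_j=O_*(\sqrt{nL})$ by (3.5). Under $\mu_{s_j}$ we have $|f_j|\le C\varepsilon^2(|a\cdot\bar\rho_j|+|a\cdot D|)$. Hence $f_j$ has sub-Gaussian norm $O_*(\varepsilon^2\sqrt{nL})=O_*(\varepsilon\sqrt n)$.

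The terms subtracted from $tW$ in (3.10) are therefore $t^2\,O_*(n\varepsilon^2)$. Markov's inequality with $t=\pm L/r$ gives $W=O_*(r)$.

The terms $\bar f_j$, $f_2(g_2)$ and $a\cdot Ug_2$ are $O_*(r)$. With $V'$ the value of $V$ at $s'$, (3.5) also gives
$$a\cdot\rho_1=V'+O_*(\sqrt{nL}),\qquad a\cdot\rho_3=-V'+O_*(\sqrt{nL}).$$
Thus $W=(n-V'/s')\,g_2\cdot d+O_*(r)$. Since $V'=o(n)$ on $\Omega$, we find $g_2\cdot(g_1-g_3)=O_*(r/n)$. The variance in (i) is half the second moment of this variable given $(X,g_2)$, so rule (b) proves (i).

*Proof of (ii).* Take the second choice, with $s_1=s_2=s$ fixed, and write $f=f_1=f_2$. Then
$$f(g)=\frac{|\bar\rho|^2}s\,g_2\cdot g+\frac{g_2\cdot g}{s}\,\bigl(D_1\cdot\bar\rho+\rho_1\cdot D\bigr).$$
As before, the second term has sub-Gaussian norm $O_*(r)$ under $\mu_s$, and its value at $g_2$ is $O_*(r)$.

The first term is linear in $g$, and $\mu_s$ is log-concave. By Borell's lemma [5], the sub-exponential norm of a centred log-concave variable is at most a universal constant times its standard deviation. Part (i) thus shows that $f-\bar f$ has sub-exponential norm $O_*(r)$.

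Given $k$, take $t=\pm c/r$, with $c$ so small that the logarithms in (3.10) are at most 1 outside an event of probability $O(n^{-k})$. Markov's inequality gives $W=O_*(rL)$. On the other hand, $f(g_1)=(g_1\cdot g_2)|\rho_1|^2/s$ and $D_1\cdot Ug_2=O_*(r)$, so that
$$-W=\bigl(|\rho_1|^2/s-n\bigr)\,g_1\cdot g_2+\bar\rho\cdot Ug_2+\frac{|\bar\rho|^2}s\bigl(|g_2|^2-2g_2\cdot\bar g\bigr)+O_*(r).$$
By rule (a) we may now draw $s$ from its posterior. Then both $(g_1,s)$ and $(g_2,s)$ are posterior draws, and the first term on the right is $O_*(r)$ by (3.6). ∎

### 3.4 Averaging over the error variance

So far the centring has been the conditional mean $\bar g_s$. We next compare it with the overall mean $\hat g$.

**Lemma 3.4.** *In both designs, a posterior draw satisfies $\langle g,\bar g_s-\hat g\rangle=O_*(\varepsilon^2L^{3/2}/\sqrt n)$.*

*Proof.* We use the identity $\frac d{ds}\mu_sf=\operatorname{cov}_{\mu_s}(f,|\rho|^2)/(2s^2)$. Put $M(s)=\mu_s|\rho|^2$. By (3.7), $|\rho|^2$ is within $O_*(r)$ of a function of $(X,s)$. Rule (b) gives
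$$|\rho|^2=M(s)+O_*(r),\qquad\operatorname{var}_{\mu_s}|\rho|^2=O_*(r^2).$$
In particular $M'(s)=O_*(r^2)$.

For two posterior draws $s,s'$ that are independent given $X$, (3.6) gives
$$n(s-s')=M(s)-M(s')+O_*(\sqrt{nL}).$$
Since $r^2=o(n)$, rule (c) shows that $s-s'=O_*(\sqrt{L/n})$.

For fixed $s,t$ and $g\sim\mu_s$, Lemma 3.3(i) and the Cauchy–Schwarz inequality give
$$\frac d{dt}\langle g,\bar g_t\rangle=O_*(r^2/n)=O_*(\varepsilon^2L).$$
By rules (c) and (a), $\langle g,\bar g_s-\bar g_{s'}\rangle=O_*(\varepsilon^2L\sqrt{L/n})$ for posterior draws. Averaging over $s'$ by rule (b) finishes the proof. ∎

*Proof of Lemma 3.1.* Put $A=s-1+\|g\|^2-2\langle g,\bar g_s\rangle$. By (3.4) and Lemma 3.4, it suffices to show that
$$nA=|e|^2-n-\zeta+o_P(\sqrt n).\tag{3.11}$$

In the fixed design $nA=ns-n+|D|^2-|U\bar g|^2$. By (3.5)–(3.7),
$$nA=|e|^2-n-s\zeta+2V(1-1/s)+O_*(r).$$
By (3.9), $V(1-1/s)=O_*(n\varepsilon^4+r)$ and $(s-1)\zeta=o_P(\sqrt n)$. Since $n\varepsilon^4=o(\sqrt n)$, this proves (3.11).

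In the Gaussian design put $R=|\rho|^2-V$. By (3.5), $R=|\bar\rho|^2+O_*(\sqrt{nL})$, so $|\bar\rho|^2$ may be replaced by $R$ in Lemma 3.3(ii). By Lemma 3.2,
$$\bar\rho\cdot Ug=|\rho|^2-|e|^2-e\cdot Ug-D\cdot Ug=R-|e|^2+V/s+O_*(r).$$
Lemma 3.3(ii) becomes
$$O_*(rL)=R-|e|^2+\frac Vs+\frac Rs(A-s+1)=\frac RsA-|e|^2+\frac{|\rho|^2}s .$$
Here $R/s=n(1+o_P(1))$, and $|e|^2-|\rho|^2/s=|e|^2-n-\zeta=O_P(\sqrt n)$. Since $rL=o(\sqrt n)$, this proves (3.11). ∎

## 4 Large linear mixed models

In a linear mixed model we stack the fixed and random effects in $\beta$. A centred normal prior on the former and the normal law of the latter combine to $\beta\sim N(0,\Lambda)$, which is log-concave.

In the main example of [7] the future observation receives a fresh random effect. Here it shares the effects with the data, as does a further measurement on one of many batches. Our frequentist statements are conditional on the realized effects, which need not be normal or have the assumed variances.

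### 4.1 Gaussian priors

In the fixed design put $H_s=U\Lambda U^T(U\Lambda U^T+sI)^{-1}$. Define the bias and the maximal leverage by
$$b_n^4=\sup_{s\in S}\frac1n\sum_i\bigl((I-H_s)U\beta_0\bigr)_i^4,\qquad\lambda_n=\sup_{s\in S}\max_i\,(H_s)_{ii}.$$
In the Gaussian design use coordinates in which $\Sigma=I$, assume $\Lambda$ nonsingular, and put $J=n\Lambda(I+n\Lambda)^{-1}$.

**Corollary 4.1.** *Assume (P), with $\beta\sim N(0,\Lambda)$ and $w$ vanishing outside $S$. The conclusions of Theorem 3.1 hold*

- *in the fixed design, if $b_n^2+\lambda_n\log n=o(n^{-1/4})$;*
- *in the Gaussian design, if $n^{-1}\operatorname{tr}J+|(I-J)\beta_0|^2=o((\log n)^{-3})$.*

*Proof.* In the fixed design, given $(X,s)$,
$$U(\beta-\beta_0)\sim-(I-H_s)U\beta_0+\sigma_0H_se+N(0,sH_s).$$
Let $s_*=\min S$. The squares of $H_s$ and of $\partial_sH_s=-H_s(I-H_s)/s$ are bounded by $CH_{s_*}$. Hence
$$\sup_s|(H_se)_i|\le|(H_{s_*}e)_i|+\int_S|(\partial_sH_se)_i|\,ds$$
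has sub-Gaussian norm $O(\sqrt{\lambda_n})$. With probability tending to one, all coordinates of the second term are therefore at most $C\sqrt{\lambda_nL}$, for all $s$. The same bound holds for the third term with posterior probability at least $1-n^{-2}$. The Cauchy–Schwarz inequality gives (C), with $\varepsilon_n=b_n+2C\sqrt{\lambda_nL}$.

In the Gaussian design we use the bound of [13]. It states that the sample covariance of $n$ centred normal vectors with covariance $J\le I$ has expected operator-norm error $O(\sqrt{\operatorname{tr}J/n}+\operatorname{tr}J/n)$. With probability tending to one, therefore, $U^TU\ge nI-\frac n2J^{-1}$. Since $\Lambda^{-1}+nI=nJ^{-1}$, the conditional posterior covariance then satisfies
$$\Gamma_s=(\Lambda^{-1}+U^TU/s)^{-1}\le CJ/n .$$
With $b=(I-J)\beta_0$, the conditional posterior mean is
$$\beta_0-b+\Gamma_s\bigl(U^T(\sigma_0e+Ub)/s-nb\bigr).$$
We have $|\Gamma_sv|\le C|J^{1/2}v|/n$, and
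$$E|J^{1/2}U^T(\sigma_0e+Ub)|^2=n(\sigma_0^2+|b|^2)\operatorname{tr}J+n(n+1)\,b^TJb .$$
So the squared error of the conditional mean is $O_P(n^{-1}\operatorname{tr}J+|b|^2)$, uniformly in $s$. Gaussian concentration around this mean gives (C) for every $\varepsilon_n$ with $\varepsilon_n^2\gg(\operatorname{tr}J+L)/n+|b|^2$. ∎

**Example 4.1.** In the Gaussian design let the $\beta_j\sim N(0,j^{-a})$ be independent, with $a>1$ and $p$ arbitrary. Let $\beta_0$ consist of the first $p$ terms of a fixed sequence with $\sum_j\beta_{0,j}^2(\log j)^3<\infty$. Then $\operatorname{tr}J=O(n^{1/a})$. Splitting the sum at $j=n^{1/(2a)}$ shows that $|(I-J)\beta_0|^2=o((\log n)^{-3})$. The band is thus asymptotically exact however much the prior oversmooths.

In the fixed design, suppose $b_n$ and $\sqrt{\lambda_n}$ have the usual order $n^{-a/(2a+d)}$ for an $a$-smooth function of $d$ variables. The corollary then asks for $a>d/6$, whereas contraction faster than $n^{-1/4}$ asks for $a>d/2$.

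### 4.2 Unknown variance components

Let $(\Pi_h:h\in\mathcal H_n)$ be priors that satisfy (P) with the same $w$, where $\#\mathcal H_n\le n^K$ for a fixed $K$. For instance, $h$ may range over a fine grid of variance components. Let $\hat\beta_h$ be the posterior mean under $\Pi_h$.

**Theorem 4.1.** *The conclusions of Theorem 3.1 hold for each of the following posteriors, provided it satisfies (C) with a rate as in (3.1).*

*(i) The empirical Bayes posterior $\Pi_h(\cdot\mid X)$, with $h$ chosen from the data by any rule, possibly randomized.*

*(ii) The posterior for any mixture of the $\Pi_h$, if $\varepsilon_n\|\hat\beta_h-\hat\beta\|=o_P(n^{-1/2})$ for a posterior draw $h$.*

*(iii) The posterior for any mixture of the $\Pi_h$, if the design is fixed and $\varepsilon_n=o((n\log n)^{-1/6})$.*

*Proof.* (i) The bounds on $P(\Omega^c)$ and all $O_*$-bounds in Section 3 are uniform in $\pi$, so they survive a union bound over $\mathcal H_n$. The normal approximation to $\zeta$ depends on the prior only through $w$ and the value of $|\rho|^2/n$. The proof is therefore unchanged.

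(ii) By Markov's inequality, $\Pi_h(\cdot\mid X)$ satisfies (C) for a posterior draw $h$. By (i), Lemma 3.1 holds with centre $\hat\beta_h$. By (3.4), changing the centre to $\hat\beta$ contributes at most $2\|g\|\,\|\hat\beta_h-\hat\beta\|=o_P(n^{-1/2})$.

(iii) Normalize and condition the mixture on $\Theta_n$ as in Section 3.1. Let $(h,s,g)$ be a posterior draw, let $\bar g$ be the conditional mean given $(X,h,s)$, and put $x=U(\bar g-\hat g)$. As in (i), (3.11) holds. Since $\sqrt n\,|\langle g,\bar g-\hat g\rangle|\le\varepsilon|x|$, it remains to show that $\varepsilon^2E|x|^2\to0$.

Given $(h,s,g)$, the density of $e$ has logarithmic gradient $-(e+\rho/s-v)$, where $v=E(\rho/s\mid X)$. This gradient is integrable and hence has mean zero. Thus $E[(e+\rho/s-v)\cdot Ug]=0$.

The variable in (3.8) has polynomially bounded second moment, so its expectation is $O(r)$. Subtracting gives $E[(\bar\rho/s-v)\cdot Ug]=O(r)$. Both $\bar\rho/s-v$ and $x$ have mean zero given $X$. With $\hat\rho=e+U\hat g$, it follows that
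$$O(r)=E\bigl[\bar\rho\cdot x/s\bigr]=E\bigl[|x|^2/s\bigr]+E\bigl[(1/s-1)\,\hat\rho\cdot x\bigr].$$
By (3.9), $E[(1/s-1)^2|\hat\rho|^2]=O(n\varepsilon^4+L)$. The Cauchy–Schwarz inequality now gives $E|x|^2=O(r+n\varepsilon^4)$. Hence $\varepsilon^2E|x|^2=O(\sqrt{nL\varepsilon^6}+n\varepsilon^6)\to0$. ∎

## 5 Sharpness of the conditions

We now show that the fixed-design result fails if the rate is relaxed, or if independence or log-concavity is dropped. We make no optimality claim for the logarithmic rate in (3.1) or the rate in Theorem 4.1(iii).

Throughout, $\sigma_0=1$, and $w$ is as in (P) and vanishes outside $S$. The *one-way layout* is the fixed design with $m$ groups of $k$ observations, in which $\beta_j$ is the mean of group $j$. We assume $n=mk$, $k\to\infty$, and that $m$ exceeds some positive power of $n$.

**Theorem 5.1.** *Let $\beta_0=0$ and $c\in[0,\infty]$.*

*(i) In the one-way layout let the $\beta_j$ be i.i.d. $N(0,1/k)$, independent of $\sigma^2$. Then (P) holds, and (C) holds with $\varepsilon_n\asymp k^{-1/2}$. If $\sqrt n/k^2\to c$, the frequentist confidence tends to $\Phi(\xi_\alpha-c/\sqrt{32})$.*

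*(ii) If instead the $\beta_j$ are i.i.d. $N(0,\sigma^2/k)$ given $\sigma^2$, then (C) holds at the same rate. If $\sqrt n/k\to c$, the confidence tends to $\Phi(\xi_\alpha-c/\sqrt{32})$.*

*(iii) Let $U=I_n$ and $1/8<a<1/4$. There are priors on $\beta$, independent of $\sigma^2$, for which (C) holds with $\varepsilon_n=2n^{-a}$ and the confidence tends to zero.*

Thus validity can fail at rate exactly $n^{-1/8}$. Under the conjugate prior it can fail already at rate $n^{-1/4}$.

*Proof.* (i) For later use let $\beta_{0,j}=\sqrt{b/k}$ for a fixed $b\ge0$. Put $\kappa=1/k$. Let $W_j\sim N(\sqrt b,1)$ be $\sqrt k$ times the $j$th group mean, and let SSE be the within-group sum of squares. Given $(X,s)$,
$$\sqrt k\,\beta=\frac W{1+s}+\sqrt{\frac s{1+s}}\,W',\qquad W'\sim N(0,I_m).\tag{5.1}$$
Gaussian concentration for $(m^{-1}\sum_j(W'_j)^4)^{1/4}$ gives (C).

The marginal log-likelihood $l$ of $s$ satisfies
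$$2s^2l'(s)=\mathrm{SSE}-(n-m)s+\frac{s^2\bigl(|W|^2-m(1+s)\bigr)}{(1+s)^2}.$$
Here $\mathrm{SSE}=n-m+\sqrt n\,\Delta_n+o_P(\sqrt n)$ and $|W|^2=m(1+b)+o_P(\sqrt n)$. Up to a constant, $l/n$ converges in probability to $-(\log s+1/s)/2$, uniformly on $S$ and together with two derivatives.

By Laplace's method the posterior standard deviation of $s$ is $O_P(n^{-1/2})$, and the posterior law of $N=-\sqrt{2/n}\,s^2l'(s)$ tends to $N(0,1)$. With $\eta=(\Delta_n+\sqrt2N)/\sqrt n$, a posterior draw therefore satisfies
$$(1-\kappa)(s-1)=\frac{\kappa s^2(b-s)}{(1+s)^2}+\eta+o_P(n^{-1/2}).\tag{5.2}$$
In particular $s-1=\kappa(b-1)/4+o_P(\kappa)+O_P(n^{-1/2})$.

Next, $\sqrt k\,\hat\beta=\bigl((1+s)^{-1}+O_P(n^{-1/2})\bigr)W$ and $\kappa/\sqrt m=o(n^{-1/2})$. By (5.1), up to terms $o_P(n^{-1/2})$,
$$\|\beta-\hat\beta\|^2=\frac{\kappa s}{1+s},\qquad\|\beta_0-\hat\beta\|^2=\frac{\kappa(1+bs^2)}{(1+s)^2}.\tag{5.3}$$
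Combining (5.2) and (5.3) gives
$$T(\theta)-T(\theta_0)=\eta+\frac{2\kappa(s-1)}{1+s}+o_P(n^{-1/2})=\eta+\frac{\kappa^2(b-1)}4+o_P(n^{-1/2}+\kappa^2).$$

Now take $b=0$. For both $\sqrt k(\beta-\hat\beta)$ and $\sqrt k\,\hat\beta$, the empirical fourth moment of the coordinates is three times the squared second moment, up to $o_P(1)$. The empirical sixth moment is $O_P(1)$. Taking the expansion behind (3.3) two orders further shows that its remainder is $o_P(\kappa^2)$. Thus
$$\xi_{\delta/2}^{-2}\bigl(B_n^2-B(\theta_0)^2\bigr)=\frac{\Delta_n+\sqrt2\,\xi_\alpha}{\sqrt n}-\frac{\kappa^2}4+o_P(n^{-1/2}+\kappa^2),$$
which gives the stated limit.

(ii) Now $\sqrt k\,\beta=W/2+\sqrt{s/2}\,W'$, which gives (C) as before. The marginal likelihood of $s$ is proportional to $s^{-n/2}\exp\bigl(-(\mathrm{SSE}+|W|^2/2)/2s\bigr)$. Hence $s=1-\kappa/2+\eta+o_P(n^{-1/2})$, with $\eta$ defined from this likelihood as above. Therefore
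$$T(\theta)-T(\theta_0)=s-1+\frac{\kappa s}2-\frac\kappa4+o_P(n^{-1/2})=\eta-\frac\kappa4+o_P(n^{-1/2}+\kappa).$$
The remainder in (3.3) is $O_P(\kappa^2)$, and the limit follows as in (i).

(iii) Put $\varepsilon=n^{-a}$. Draw $\lceil\exp(\sqrt n)\rceil$ independent points $b_j$ uniformly from the sphere $|b|=\varepsilon\sqrt n$, and give them equal prior mass. We first average over this random choice.

Given $e$, the variables $t_j=e\cdot b_j$ are i.i.d. copies of $|e|\varepsilon\sqrt n\,\omega$, where $\omega$ has density proportional to $(1-\omega^2)^{(n-3)/2}$. Relabel so that $t_1>t_2>\cdots$. Since $\log P(\omega>xn^{-1/4})\sim-x^2\sqrt n/2$ for $x>0$,
$$t_1=(\sqrt2+o_P(1))\,\varepsilon n^{3/4}.$$

The hazard rate of $\omega$ is increasing, by log-concavity, and is $O(n^{3/4})$ at $2n^{-1/4}$. With probability tending to one, the hazard rate of the $t_j$ is therefore at most $1/\nu_n$ below $t_1$, for a sequence $\nu_n\asymp n^{1/4-a}$. Rényi's representation of exponential order statistics then gives
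$$t_1-t_i\ge\nu_n\sum_{j<i}E_j/j,$$
with i.i.d. standard exponential $E_j$. The infimum over $i\ge2$ of $(\sum_{j<i}E_j/j)/\log i$ is almost surely positive.

For each $s$, the likelihood ratio of $b_i$ to $b_1$ is $\exp(-(t_1-t_i)/s)$. It follows that the posterior mass outside $b_1$ is $o_P(n^{-2})$. By rotation invariance $b_1$ is uniform on the sphere, so $\|b_1\|_4/\varepsilon\to3^{1/4}$ in probability. As $\|b_j\|_4\le n^{1/4}\varepsilon$ for all $j$, condition (C) holds with $\varepsilon_n=2\varepsilon$.

A posterior draw has $T(\theta)=|e-b_1|^2/n+O_P(n^{-1/2})$, while $T(\theta_0)=1+\varepsilon^2+o_P(n^{-1})$. Hence
$$\sqrt n\,\bigl(T(\theta)-T(\theta_0)\bigr)=-2t_1/\sqrt n+O_P(1)\xrightarrow{P}-\infty .$$
Since $\varepsilon^4=o(n^{-1/2})$, (3.3) shows that the confidence tends to zero. By Fubini's theorem, this and (C) both hold for some nonrandom sequence of point sets. ∎

**Example 5.1.** Take the prior of Theorem 5.1(i), with $n^{1/4}\ll k\ll n^{1/2}$ and true effects $\beta_{0,j}=2/\sqrt k$. This is the case $b=4$ of the proof.

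By (5.2), the posterior of $\sigma^2$ is displaced by about $3/(4k)\gg n^{-1/2}$. Its equal-tailed credible intervals thus have coverage tending to zero. By (5.3), the credible ball around $\hat\beta$ has squared radius about $1/(2k)$, against a true squared error of about $5/(4k)$, so its coverage also tends to zero. Nevertheless Theorem 3.1 applies, and the tolerance band has limiting confidence exactly $1-\alpha$.

If $\sigma^2$ is instead fixed at its true value, then $T(\theta)-T(\theta_0)=-(3/4+o_P(1))/k$, and the confidence of the band tends to zero. The prior on the error variance is what allows the posterior to compensate for its mistake about $\beta$.
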